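\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\idle}{\varnothing}

\title{A Zero-Sum Impulse Controls Game in Infinite Horizon:\\
Counterexamples, and a Value for All but\\ Countably Many Fixed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a deterministic zero-sum game in infinite horizon in which both
players use impulses. A 2021 preprint of El Asri, Lalioui and Mazid asserts that,
for a proportional cost of the maximizer, the game has a value and that this
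value is the unique viscosity solution of a quasi-variational inequality (QVI)
with a gradient constraint. We show by one-dimensional examples that this is
false as stated, and we give a short proof of a corrected theorem. Let the drift
and the running gain be bounded and Lipschitz, let the minimizer's cost have a
positive infimum, and add a fixed cost $s\ge0$ to it. For all but countably many
$s$, the game has a value, which is the unique bounded continuous solution of its
QVI. This is the classic QVI if the maximizer's cost has a positive infimum. It is
the QVI with a normalized gradient constraint if that cost is positively
homogeneous and coercive on a cone. In both cases exceptional $s$ can occur.
\end{abstract}

\section{Introduction}

The lower and upper values of a zero-sum differential game were defined through
non-anticipative strategies by R.J.~Elliott and N.J.~Kalton \cite{EK}. Since
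L.C.~Evans and P.E.~Souganidis \cite{ES}, the usual way to show that they agree
has been to prove that both solve a Hamilton-Jacobi-Bellman-Isaacs (HJBI)
equation having only one viscosity solution. For impulse controls this equation
is a quasi-variational inequality (QVI).

In the game considered here, the state follows $\dot y=b(y)$ in $\R^n$ and
produces a running gain $f(y)$, discounted at rate $\lambda>0$. The maximizer may
shift the state by $\xi\in U$ for a price $c(\xi)$, and the minimizer may shift it
by $\eta\in V$ for a price $\chi(\eta)$. Each price is paid to the opponent. The
difficulty is that the two players may undo each other's moves at no net cost.

Earlier works exclude such loops by a condition linking the two costs. For
stochastic impulse games in finite horizon, A.~Cosso \cite{C} assumes an
inequality between $c$ and $\chi$, and M.~Perninge \cite{P} assumes a
no-free-loop condition of the kind used in switching games \cite{EM}. The closest
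work to ours is that of B.~El Asri, H.~Lalioui and S.~Mazid \cite{ELM}, which
imposes no such link. Following G.~Barles \cite{B} and N.~El Farouq \cite{EF},
they replace one obstacle of the classic QVI by a gradient constraint and call
the result the new HJBI QVI. Their main result \cite[Corollary~1]{ELM} says that,
under assumptions \textbf{H1} and \textbf{H2} recalled below, the two values
coincide and are the unique solution of the new QVI. All our references to
\cite{ELM} are to the version of January 2021.

Our aim was a simpler proof of that result. \emph{It cannot be proved at full
strength, because it is false.} Under \textbf{H1} and \textbf{H2}, the new QVI may
have a continuum of solutions, the two values may differ, and they may fail to
solve the new QVI (Proposition~\ref{counter}). If one requires in addition that
$U$ be a cone, no data satisfy both assumptions.

What we prove instead is Theorem~\ref{main}. Replace $\chi$ by $\chi+s$. For all
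but countably many $s$, the game has a value, which is the unique bounded
continuous solution
\begin{itemize}
\item of the classic QVI, under \textbf{H1} alone;
\item of the new QVI, under \textbf{H1} and \textbf{H2} with $U$ a cone, provided
that the lower bound on $c$ and the infimum in the gradient constraint are both
restricted to unit vectors.
\end{itemize}
In the second case no shift of $\chi$ is needed if $\chi$ is a fixed cost plus a
proportional cost on a cone and $b,f$ have limits at infinity
(Corollary~\ref{affine}).

The simplification comes from comparing a subsolution for one fixed cost with a
supersolution for a \emph{larger} one. The gap makes the minimizer's obstacle
inactive at the maximum point of the doubling argument, so this point never has
to be moved. Monotonicity in $s$ then closes the gap. We use no mollification, no
equivalence between the two QVIs, no subadditivity and no result of \cite{ELM}.
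The other tools are classical: concatenation of strategies \cite{ES}, doubling of
variables \cite{CIL}, and multiplication by $\mu<1$ to make a constraint strict,
which is also used in \cite[Lemma~4]{ELM}. The countability argument is of the
same kind as the one for generic non-fattening of level set flows \cite{I}.

Section 2 contains the setting and the counterexamples. Section 3 treats dynamic
programming and continuity, Section 4 shows that both values solve the QVI, and
Section 5 proves the comparison theorem and the main result.

\section{Assumptions and Setting of the Problem}

\subsection{Assumptions}

Let $U,V$ be nonempty subsets of $\R^n\setminus\{0\}$ and let $c:U\to[0,\infty)$,
$\chi:V\to[0,\infty)$. We write $\|\cdot\|$ for the supremum norm. A cone is a set
invariant under multiplication by every $k>0$. We always assume:
\begin{itemize}
\item[\textbf{(A)}] $b:\R^n\to\R^n$ and $f:\R^n\to\R$ are bounded and Lipschitz,
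with constants $C_b$ and $C_f$, and $\chi_0:=\inf_V\chi>0$.
\end{itemize}
For the maximizer we consider two alternatives:
\begin{itemize}
\item[\textbf{(I)}] $c_0:=\inf_U c>0$.
\item[\textbf{(II)}] $U$ is a cone, $c(k\xi)=kc(\xi)$ for $k>0$, and
$c_0:=\inf\{c(\xi):\xi\in U,\ |\xi|=1\}>0$.
\end{itemize}
The assumptions of \cite{ELM} are:
\begin{itemize}
\item[\textbf{H1}] (A) and (I) hold, $c(\xi+\xi')\le c(\xi)+c(\xi')$, and
$\chi(\eta+\eta')<\chi(\eta)+\chi(\eta')$.
\item[\textbf{H2}] $c(k\xi)\le kc(\xi)$ whenever $k>0$ and $\xi,k\xi\in U$.
\end{itemize}
Applying \textbf{H2} with $k$ and with $1/k$ shows that it is an equality. On a
cone it therefore forces $\inf_U c=0$, contrary to \textbf{H1}. Assumption (II)
removes this conflict.

\subsection{Impulse Controls Game Problem}

A control of the maximizer is a finite or infinite sequence $u=(\tau_m,\xi_m)$,
with $\xi_m\in U$ and $0\le\tau_1\le\tau_2\le\cdots$, having finitely many times
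in each bounded interval. Controls $v=(\rho_k,\eta_k)$ of the minimizer are
defined likewise, with $\eta_k\in V$. The control without impulses is $\idle$. The
minimizer has priority: if $\tau_m$ equals some $\rho_k$, then $\xi_m$ is
cancelled, and it is omitted from all sums. The state and the payoff on $[0,T)$
are
\begin{align*}
y(t)&=x+\int_0^t b(y(t'))\,dt'+\sum_{\tau_m<t}\xi_m+\sum_{\rho_k<t}\eta_k,\\
J_T(x;u,v)&=\int_0^T e^{-\lambda t}f(y(t))\,dt
-\sum_{\tau_m<T}e^{-\lambda\tau_m}c(\xi_m)
+\sum_{\rho_k<T}e^{-\lambda\rho_k}\chi(\eta_k).
\end{align*}
We set $J=\limsup_{T\to\infty}J_T\in[-\infty,\infty]$. This is the payoff of
\cite{ELM} whenever the latter is not of the form $\infty-\infty$. Everything below
holds equally with $\liminf$.

A strategy $\beta$ of the minimizer maps controls $u$ to controls $v$ and is
non-anticipative: for every $t$, if $u$ and $u'$ agree on $[0,t]$, so do $\beta(u)$
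and $\beta(u')$. Strategies $\alpha$ of the maximizer are defined symmetrically.
The lower and upper values are
\[
V^-(x)=\inf_\beta\sup_u J(x;u,\beta(u)),\qquad
V^+(x)=\sup_\alpha\inf_v J(x;\alpha(v),v).
\]
Either player may stay idle, so
\begin{equation}\label{bound}
-\|f\|/\lambda\le\inf_vJ(x;\idle,v)\le V^\pm(x)\le\sup_uJ(x;u,\idle)
\le\|f\|/\lambda .
\end{equation}

\subsection{The Two HJBI Quasi-Variational Inequalities}

For bounded $w:\R^n\to\R$ put
\[
Mw(x)=\sup_{\xi\in U}[w(x+\xi)-c(\xi)],\qquad
Nw(x)=\inf_{\eta\in V}[w(x+\eta)+\chi(\eta)].
\]
The classic and the new QVI are, respectively,
\begin{align}
\max\{\min[\lambda w-b\cdot Dw-f,\ w-Mw],\ w-Nw\}&=0,\label{classic}\\
\max\{\min[\lambda w-b\cdot Dw-f,\ F(Dw)],\ w-Nw\}&=0.\label{new}
\end{align}
In \cite{ELM}, $F(p)=\inf_{\xi\in U}[c(\xi)-p\cdot\xi]$. Under (II) this formula
gives $F(0)=0$, and every large constant would solve \eqref{new}. Under (II) we
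therefore always use the normalized operator
\[
F(p)=\inf_{\xi\in U,\ |\xi|=1}[c(\xi)-p\cdot\xi].
\]

\begin{definition}
Let $D^+w(x)$ (resp.\ $D^-w(x)$) be the set of vectors $D\phi(x)$, where
$\phi\in C^1(\R^n)$ and $w-\phi$ has a local maximum (resp.\ minimum) at $x$. A
bounded continuous $w$ is a viscosity subsolution (resp.\ supersolution) if the
left side of the QVI is $\le0$ (resp.\ $\ge0$) at each $x$ when $Dw$ is replaced by
any $p\in D^+w(x)$ (resp.\ $D^-w(x)$). A solution is both.
\end{definition}

\subsection{Counterexamples}

Write $[t]_a^{a'}=\min\{\max\{t,a\},a'\}$, and take
\[
n=\lambda=1,\quad b=0,\quad U=[1,\infty),\quad c(\xi)=\xi,\quad
V=(-\infty,0),\quad \chi(\eta)=[\,|\eta|\,]_3^5 .
\]
Both sets are closed under addition, and
$\chi(\eta+\eta')\le5<6\le\chi(\eta)+\chi(\eta')$. Thus \textbf{H1} and \textbf{H2}
hold for every bounded Lipschitz $f$.

\begin{proposition}\label{counter}
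For these data:
\begin{itemize}
\item[(a)] if $f(x)=[5x]_0^5$, then $w_a(x)=[x+a]_0^5$ solves \eqref{new} for every
$a\in[3,4]$;
\item[(b)] for the same $f$, $V^-(1)\le4<5\le V^+(1)$;
\item[(c)] if $f(x)=[2x]_0^1$, then neither $V^-$ nor $V^+$ solves \eqref{new}.
\end{itemize}
Parts (a) and (b) also hold for $U=(0,\infty)$, in which case (II) is satisfied.
\end{proposition}

\begin{proof}
(a) All $p\in D^\pm w_a(x)$ lie in $[0,1]$, so $F(p)=1-p\ge0$ for either choice of
$U$. Also $w_a(x)-w_a(x+\eta)\le\min\{|\eta|,5\}\le\chi(\eta)$, so $w_a\le Nw_a$. On
$(-a,5-a)$ we have $F(w_a')=0$, and elsewhere $w_a=f$. Hence $w_a$ is a
subsolution. If $x\ge3-a$, the impulse $\eta=-(x+a)$ gives $Nw_a(x)\le w_a(x)$. If
$x<3-a$, then $f(x)=0\le w_a(x)$. Hence $w_a$ is a supersolution.

(b) Fix $\eps>0$. The minimizer jumps from $1$ to $-3$ at time $0$, paying $4$. She
then groups the executed impulses of her opponent into consecutive batches,
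closing the $j$-th batch at the time $t_j$ when its sum $\sigma_j$ first becomes
$\ge3$. At time $t_j+\eps2^{-j}$ she jumps by $-\sigma_j$. This costs at most
$\sigma_j$, an amount she received earlier. The state is negative at all positive
times outside the intervals $[t_j,t_j+\eps2^{-j}]$, whose total length is at most
$\eps$. So $J_T\le4+5\eps$ for all $T$ and $u$.

The maximizer plays as follows. If the minimizer makes no further impulse after
her $k$-th one up to and including time $\rho_k+\eps2^{-k}$, he jumps at that time
by the sum of the prices $\chi(\eta_i)$ that he has received and not yet returned.
This jump is not cancelled, and its cost returns exactly that sum. He stops for
good at the time $\rho\le\infty$ of the first impulse with $|\eta|>5$, and keeps its
price $5$. All earlier impulses satisfy $\chi(\eta_i)\ge|\eta_i|$. So before $\rho$
the state is $\ge1$ outside the intervals $[\rho_k,\rho_k+\eps2^{-k}]$. Since
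$f\ge0$ and prices are returned after they are received,
\[
\liminf_{T\to\infty}J_T\ge5(1-e^{-\rho})-5\eps+5e^{-\rho}=5-5\eps
\]
for every $v$. Both strategies are non-anticipative, and $\eps$ is arbitrary.

(c) Here $0\le f\le1$ and every impulse costs at least $1$, so no player gains by
acting against an idle opponent. By \eqref{bound}, $V^\pm=f$. At $x=1/4$ we have
$F(f'(x))=F(2)=-\infty$ and $f(x)<3\le Nf(x)$. So $f$ is not a supersolution.
\end{proof}

Two steps of \cite{ELM} account for these failures. The proof of Theorem~4 there
uses impulses $k\xi$ with $k\to0$, which cannot belong to $U$. Step~1 of the proof
of Theorem~6 moves a maximum point along an impulse of the minimizer with an
arbitrarily small loss, and such an impulse need not exist.

\section{Dynamic Programming Principle and Continuity of the Value Functions}

In this section and the next, $W$ is either $V^-$ or $V^+$. For $h>0$ put
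\[
G_h(x;u,v)=J_h(x;u,v)+e^{-\lambda h}W(y(h)).
\]
We need only a weak form of dynamic programming, which contains no strategies
and is the same for both values.

\begin{theorem}
Under (A), for all $x$ and $h>0$,
\begin{equation}\label{dpp}
\sup_u\inf_vG_h(x;u,v)\le W(x)\le\inf_v\sup_uG_h(x;u,v).
\end{equation}
\end{theorem}

\begin{proof}
Let $u^h$ be the part of $u$ in $[h,\infty)$, shifted back by $h$. Then
\[
J(x;u,v)=J_h(x;u,v)+e^{-\lambda h}J(y(h);u^h,v^h).
\]
We use nothing else about $J$, so by symmetry we may take $W=V^-$.

Fix $v$, and for each $z$ choose a strategy $\beta_z$ that is $\eps$-optimal for
$V^-(z)$. Playing $v$ on $[0,h)$ and $\beta_{y(h)}(u^h)$ afterwards is a strategy,
and its payoff against $u$ is at most $G_h(x;u,v)+\eps$. This gives the upper bound.

Now fix $u$ and $\beta$. For a control $u'$, let $\tilde u$ agree with $u$ on
$[0,h)$ and satisfy $\tilde u^h=u'$. The part $v$ of $\beta(\tilde u)$ in $[0,h)$
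does not depend on $u'$, and $u'\mapsto\beta(\tilde u)^h$ is a strategy. Hence
$\sup_{u'}J(x;\tilde u,\beta(\tilde u))\ge G_h(x;u,v)$, which gives the lower bound.
\end{proof}

\begin{theorem}\label{cont}
Under (A), $W$ is uniformly continuous. More generally, let $\tilde W$ be the
corresponding value for bounded Lipschitz data $\tilde b,\tilde f$ and the same
costs. Then
\[
|W(x)-\tilde W(\tilde x)|\le
\omega\bigl(|x-\tilde x|+\|b-\tilde b\|\bigr)+\|f-\tilde f\|/\lambda,
\]
where $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega$ depends only on
$b,f,\lambda$.
\end{theorem}

\begin{proof}
Let $\delta=|x-\tilde x|+\|b-\tilde b\|$. The same controls produce the same jumps
and payments in the two games, and Gronwall's lemma gives
$|y(t)-\tilde y(t)|\le\delta(1+t)e^{C_bt}$. So the estimate holds for every $J_T$,
and hence for the values, with
\[
\omega(\delta)=\int_0^\infty e^{-\lambda t}
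\min\{2\|f\|,\ C_f\delta(1+t)e^{C_bt}\}\,dt .
\]
Dominated convergence gives $\omega(0+)=0$.
\end{proof}

\section{Viscosity Characterization}

Below, $o(1)$ and $O(h^2)$ refer to $h\to0$ with $x$ fixed, and are uniform in the
controls.

\begin{lemma}\label{obst}
Under (A), $MW\le W\le NW$ on $\R^n$. Moreover,
\begin{align}
G_h(x;\idle,v)&\ge NW(x)-o(1)&&\text{if $v$ has an impulse in $[0,h)$},\label{vacts}\\
G_h(x;u,\idle)&\le MW(x)+o(1)&&\text{if $u$ has an impulse in $[0,h)$}.\label{uacts}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: the minimizer.} Let $\eta*v$ be $v$ preceded by the impulse
$(0,\eta)$, and let $u^\circ$ be $u$ without its impulses at time $0$. By the
priority rule,
\[
J(x;u,\eta*v)=\chi(\eta)+J(x+\eta;u^\circ,v).
\]
If $\beta$ and $\alpha$ are strategies, so are $u\mapsto\eta*\beta(u^\circ)$ and
$v\mapsto\alpha(\eta*v)^\circ$. Using the first for $V^-$ and the second for $V^+$,
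we get $W(x)\le\chi(\eta)+W(x+\eta)$. Thus $W\le NW$.

Let $\eta_1,\dots,\eta_j$, $j\ge1$, be the impulses of $v$ in $[0,h)$. Repeated use
of $W\le NW$ gives
\[
W\Bigl(x+\sum\eta_k\Bigr)+\sum\chi(\eta_k)\ge W(x+\eta_1)+\chi(\eta_1)\ge NW(x).
\]
Hence $G_h(x;\idle,v)\ge-h\|f\|+e^{-\lambda h}[NW(x)-\omega(h\|b\|)]$, which is
\eqref{vacts}.

\textbf{Step 2: the maximizer.} Let $u$ consist of the single impulse $(0,\xi)$. If
$v$ acts at time $0$, then $G_h(x;u,v)=G_h(x;\idle,v)\ge NW(x)-o(1)$. Otherwise, by
Step~1 or by continuity,
\[
G_h(x;u,v)=G_h(x+\xi;\idle,v)-c(\xi)\ge W(x+\xi)-c(\xi)-o(1).
\]
So \eqref{dpp} yields
\begin{equation}\label{either}
W(x)\ge\min\{NW(x),\ W(x+\xi)-c(\xi)\}.
\end{equation}
Fix $0<\mu<1$ and let $m=\sup_x[\mu W(x+\xi)-W(x)]$. For every $\eta\in V$,
\[
W(x+\eta)+\chi(\eta)\ge\mu W(x+\xi+\eta)-m+\chi(\eta)
\ge\mu W(x+\xi)-m+(1-\mu)\chi_0 .
\]
Inserting this in \eqref{either} and taking the supremum over $x$, we find
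\[
m\le\max\{m-(1-\mu)\chi_0,\ c(\xi)+(1-\mu)\|W\|\}.
\]
So $m\le c(\xi)+(1-\mu)\|W\|$, and $\mu\to1$ gives $MW\le W$. Now \eqref{uacts}
follows in the same way as \eqref{vacts}.
\end{proof}

\subsection{Viscosity Characterization of the Classic HJBI QVI}

\begin{theorem}\label{solclassic}
Under (A), $V^-$ and $V^+$ are viscosity solutions of \eqref{classic}.
\end{theorem}

\begin{proof}
Suppose $W(x)<NW(x)$. By \eqref{dpp} with $u=\idle$ and \eqref{vacts},
$W(x)\ge G_h(x;\idle,\idle)$ for small $h$. Without impulses
$y(h)=x+hb(x)+o(h)$, so expanding to first order in $h$ gives
\begin{equation}\label{super}
\lambda W(x)\ge p\cdot b(x)+f(x)\qquad\text{for all }p\in D^-W(x).
\end{equation}
Likewise, if $W(x)>MW(x)$, then \eqref{dpp} with $v=\idle$ and \eqref{uacts} give
$W(x)\le G_h(x;\idle,\idle)$ for small $h$, and hence the reverse inequality for
all $p\in D^+W(x)$. Together with $MW\le W\le NW$, this proves the theorem.
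\end{proof}

\subsection{Viscosity Characterization of the New HJBI QVI}

\begin{theorem}\label{solnew}
Under (A) and (II), $V^-$ and $V^+$ are viscosity solutions of \eqref{new}, with
the normalized $F$.
\end{theorem}

\begin{proof}
By Lemma~\ref{obst}, $W(x+k\xi)-W(x)\le kc(\xi)$ for $\xi\in U$ and $k>0$. Letting
$k\to0$ gives $F(p)\ge0$ for $p\in D^-W(x)$. As \eqref{super} holds wherever
$W<NW$, $W$ is a supersolution.

Now let $p\in D^+W(x)$ and put $g=f+p\cdot b$. Since $W\le NW$, it suffices to
assume $\delta:=F(p)>0$ and prove $\lambda W(x)\le g(x)$. Given $0<\eps<\delta/2$,
choose $r>0$ such that
\[
W(x+z)\le W(x)+p\cdot z+\eps|z|\qquad\text{for }|z|\le2r .
\]
Take $v=\idle$ and $h$ with $h\|b\|\le r$. Let $\xi_m$ be the impulses of a control
$u$ in $[0,h)$, and put $d=\int_0^hb(y(t))\,dt$. Choose $\theta\in(0,1]$ so that
$\ell:=\theta\sum|\xi_m|=\min\{r,\sum|\xi_m|\}$. We use $MW\le W$ to remove the
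parts $(1-\theta)\xi_m$, and then $p\cdot\xi_m-c(\xi_m)\le-\delta|\xi_m|$:
\begin{align*}
W(y(h))-\sum c(\xi_m)
&\le W\Bigl(x+d+\theta\sum\xi_m\Bigr)-\theta\sum c(\xi_m)\\
&\le W(x)+p\cdot d+\eps h\|b\|-\delta\ell/2 .
\end{align*}
On $[0,h]$ we have $g(y(t))\le g(x)+K(\ell+h)$, with $K$ independent of $u$ and
$h$. This follows from the Lipschitz continuity of $g$ if $\ell<r$, and from its
boundedness if $\ell=r$. Therefore
\begin{align*}
e^{\lambda h}G_h(x;u,\idle)
&\le\int_0^hf(y(t))\,dt+W(y(h))-\sum c(\xi_m)+O(h^2)\\
&\le W(x)+hg(x)+\eps h\|b\|+(Kh-\delta/2)\ell+O(h^2).
\end{align*}
For small $h$ the term in $\ell$ is nonpositive, so \eqref{dpp} gives
$(e^{\lambda h}-1)W(x)\le hg(x)+\eps h\|b\|+O(h^2)$. Divide by $h$, and let $h\to0$
and then $\eps\to0$.
\end{proof}

\section{Uniqueness of the Viscosity Solution}

For $s>-\chi_0$, let $V_s^\pm$ be the values of the game with $\chi$ replaced by
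$\chi+s$. Let $(Q_s)$ be \eqref{classic} in case (I) and the normalized \eqref{new}
in case (II), with $Nw$ replaced by $Nw+s$. By Theorems~\ref{solclassic} and
\ref{solnew}, both $V_s^-$ and $V_s^+$ solve $(Q_s)$.

\begin{theorem}[Comparison with a gap]\label{comp}
Assume (A) and either (I) or (II), and let $-\chi_0<r<s$. If $w_1$ is a subsolution
of $(Q_r)$ and $w_2$ is a supersolution of $(Q_s)$, then $w_1\le w_2$.
\end{theorem}

\begin{proof}
Fix $\mu\in(0,1)$ with $2(1-\mu)\|w_2\|<s-r$. For $\eps>0$ put
\[
\Phi_\eps(x,y)=w_1(x)-\mu w_2(y)-\frac{|x-y|^2}{2\eps},\qquad
m_\eps=\sup\Phi_\eps .
\]
For $\nu>0$, let $(x,y)$ maximize $\Phi_\eps(x,y)-\nu\sqrt{1+|x|^2}$. This maximum
tends to $m_\eps$ as $\nu\to0$, so $\gamma:=m_\eps-\Phi_\eps(x,y)\to0$. With
$q=(x-y)/\eps$, we have $q/\mu\in D^-w_2(y)$, and there is $p\in D^+w_1(x)$ with
$|p-q|\le\nu$. Since $\Phi_\eps(x+z,y+z)\le m_\eps$,
\begin{equation}\label{shift}
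w_1(x+z)-w_1(x)\le\mu[w_2(y+z)-w_2(y)]+\gamma\qquad\text{for all }z\in\R^n .
\end{equation}
In Steps 1 and 2, $\nu$ is taken small, with $\mu$ and $\eps$ fixed.

\textbf{Step 1.} We have $w_1(x)\le Nw_1(x)+r$. So \eqref{shift} gives, for all
$\eta\in V$,
\[
w_2(y+\eta)-w_2(y)\ge-\chi(\eta)-r-\gamma-2(1-\mu)\|w_2\| .
\]
By the choice of $\mu$, it follows that $w_2(y)<Nw_2(y)+s$. Hence both entries of
the minimum in $(Q_s)$ are nonnegative for $w_2$ at $y$. The first gives
\begin{equation}\label{ineq2}
\lambda\mu w_2(y)\ge q\cdot b(y)+\mu f(y).
\end{equation}

\textbf{Step 2.} In case (I), the second gives $w_2(y)\ge Mw_2(y)$, so by
\eqref{shift}
\[
w_1(x)-Mw_1(x)\ge(1-\mu)c_0-\gamma>0 .
\]
In case (II), it gives $q\cdot\xi\le\mu c(\xi)$ on $U$, so
$F(p)\ge(1-\mu)c_0-\nu>0$. In both cases the subsolution property forces
\begin{equation}\label{ineq1}
\lambda w_1(x)\le p\cdot b(x)+f(x).
\end{equation}

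\textbf{Step 3.} Since $\sup(w_1-\mu w_2)\le m_\eps\le w_1(x)-\mu w_2(y)+\gamma$,
subtracting \eqref{ineq2} from \eqref{ineq1} yields
\[
\lambda\sup(w_1-\mu w_2)\le C_b\frac{|x-y|^2}{\eps}+C_f|x-y|
+(1-\mu)\|f\|+\nu\|b\|+\lambda\gamma .
\]
From $\Phi_{2\eps}(x,y)\le m_{2\eps}$ we get
$|x-y|^2/(4\eps)\le m_{2\eps}-m_\eps+\gamma$. As $m_\eps$ is monotone and bounded,
$m_{2\eps}-m_\eps\to0$ when $\eps\to0$. Let $\nu\to0$, then $\eps\to0$, then
$\mu\to1$.
\end{proof}

\begin{theorem}\label{main}
Assume (A) and either (I) or (II). For all but countably many $s>-\chi_0$, we have
$V_s^-=V_s^+$, and this function is the unique bounded continuous viscosity
solution of $(Q_s)$. This holds at every $s$ at which all the functions
$r\mapsto V_r^-(x)$, $x\in\mathbb Q^n$, are continuous.
\end{theorem}

\begin{proof}
By Theorem~\ref{comp}, every solution $w$ of $(Q_s)$ satisfies
$V_r^-\le w\le V_{r'}^-$ for $-\chi_0<r<s<r'$. If $s$ has the stated continuity
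property, then $w=V_s^-$ on $\mathbb Q^n$, and hence everywhere. This applies in
particular to $w=V_s^+$. The countably many functions $r\mapsto V_r^-(x)$,
$x\in\mathbb Q^n$, are nondecreasing, so together they have only countably many
discontinuities.
\end{proof}

By Proposition~\ref{counter}(b), the exceptional set can be nonempty in both
cases. For fixed plus proportional costs, a scaling argument removes it.

\begin{corollary}\label{affine}
Assume (A) and (II). Suppose that $V$ is a cone, that $\chi=\kappa+\chi_1$ with
$\kappa>0$ and $\chi_1(k\eta)=k\chi_1(\eta)\ge0$ for $k>0$, and that $b$ and $f$ have
limits as $|x|\to\infty$. Then $V^-=V^+$, and this function is the unique bounded
continuous viscosity solution of \eqref{new}, with the normalized $F$.
\end{corollary}

\begin{proof}
Divide states, impulses and payoffs by $k>0$. This shows that $V^-(kx)/k$ is the
lower value at $x$ of the game with data $b_k(x)=b(kx)/k$, $f_k(x)=f(kx)/k$ and
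costs $c$ and $\kappa/k+\chi_1$. As $k\to1$, $b_k\to b$ and $f_k\to f$ uniformly,
since $b$ and $f$ are Lipschitz and have limits at infinity. By
Theorem~\ref{cont},
\[
V^-_{\kappa/k-\kappa}(x)-V^-(kx)/k\longrightarrow0,
\qquad V^-(kx)/k\longrightarrow V^-(x).
\]
So $r\mapsto V_r^-(x)$ is continuous at $0$, and Theorem~\ref{main} applies with
$s=0$.
\end{proof}

\end{document}
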